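\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title{Invariant mutual information based measures of functional dependence: distality and consistent estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discrete variables, Kv{\aa}lseth's normalized mutual information is $0$ exactly under independence, is $1$ exactly when one variable is a function of the other, is unchanged by relabelling, and can be estimated consistently. This article determines how much of the invariance can be kept for continuous variables. Let $G$ be an arbitrary group of changes of variable. A consistently estimable measure of functional dependence, invariant under $G$ in the response and under all recodings of the predictor, exists if and only if $G$ is distal. This means that $G$ cannot bring two different variables together while keeping their common distribution. For every distal group we construct such a measure from normalized mutual information, with a strongly consistent histogram estimate.

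For measure preserving groups the condition is shown to coincide with distality in the sense of Furstenberg and Zimmer. It is then necessary even if invariance is required only when the same transformation is applied to both variables. The estimate itself can be made invariant if and only if the action is compact. In particular, invariance under a single typical exchange of three intervals is already impossible. No continuity is assumed of the measure or of its estimator.
\end{abstract}

\section{Introduction}

The coding of a measurement is often an accident of the instrument, and a summary of the dependence between two measurements should be affected by it as little as possible. For non-constant variables with finitely many values this is achieved by the ratio
\[
KM1=\frac{I(X;Y)}{\min(H(X),H(Y))}
\]
of Kv{\aa}lseth (1987), where $I$ is mutual information and $H$ is entropy. Its extreme values characterize independence and functional dependence, it ignores the labels, and its plug-in estimate is consistent.

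Jain and Murthy (2014) set out to carry this ratio over to continuous variables. They used a histogram that is fine along one axis and coarse along the other. Their index, MIDI, is unaffected by location and scale, but they point out that it is not invariant under transformations which disturb the order. This raises the question studied here: under which changes of variable can a consistently estimable version of $KM1$ be invariant?

\subsection{Some measures of functional dependence and their invariance}

A single shrinking grid does not give a continuous version of $KM1$. If the mutual information is finite, the numerator stays bounded while the denominator diverges. The correct extreme values are attained by the measure of Dette et al.\ (2013), for which Chatterjee (2021) found a universally consistent estimate. It is invariant under bijections of the predictor and increasing maps of the response. Extensions to other response spaces include those of Deb et al.\ (2020) and Ansari and Fuchs (2022), each with its own invariance properties. Chatterjee (2024) treats any standard Borel space by coding it into the line, and observes that the result depends on the coding.

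We consider all groups of transformations together and prove the following.
\begin{enumerate}
\item For an arbitrary group $G$, a measure of Chatterjee's type that is $G$-invariant in the response exists exactly when $G$ is distal (Theorem \ref{general}).
\item If $G$ preserves a probability measure and is not distal, even the weak requirement $\delta(gX,gY)=\delta(X,Y)$ cannot be met (Theorem \ref{equivalence}). The part of a variable that the value $1$ can certify as predictable is exactly the maximal distal factor of ergodic theory (Theorem \ref{sharp}).
\item For a measure preserving group, the estimate can be invariant at every sample size exactly when the action is compact (Theorem \ref{compact}).
\end{enumerate}
Measure preserving maps are what remains of a change of variable after passing to ranks. Indeed, if real variables $Y$ and $gY$ have continuous distribution functions $F$ and $F'$, then $F'\circ g\circ F^{-1}$ preserves the uniform law.

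Section \ref{survey} reviews related work and gives the definitions. Section \ref{proposed} constructs the index, proves the four theorems and gives an algorithm. Section \ref{results} applies the theorems to particular groups, and Section \ref{conclusion} concludes. A summary table follows the text. Theorems of other authors are stated in the appendix.

\section{Literature survey and definitions}
\label{survey}

\subsection{Existing limitations of dependence measures}

R\'enyi (1959) asked for invariance under all bijections, and Kinney and Atwal (2014) argued for the data processing inequality. Neither requires the maximal value to imply functional dependence. Nagel et al.\ (2024) normalize continuous mutual information by relative entropies in order to remove its dependence on coordinates.

Several negative results concern continuity. One-to-one relationships are weakly dense among copulas (Kimeldorf and Sampson 1978; Mikusi\'nski et al.\ 1992), and B\"ucher and Dette (2024) derive consequences for tests and confidence intervals. M\'ori and Sz\'ekely (2019) show that invariance under all bijections excludes weak continuity. These facts do not exclude consistency, since Chatterjee's measure is discontinuous and estimable. Kong (2026) studies unbiased estimation on finite alphabets.

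Topological criteria for consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Ornstein and Weiss (2007) found a conflict between invariance and estimability in a different problem, where one path of a process is observed. Obtaining invariance by a supremum is familiar from maximal correlation and from Ruankong et al.\ (2013). The other borrowed tools are credited where they are used.

\subsection{Indices and changes of variable: Definitions}

Let $\Omega$ be a standard Borel space with an atomless probability measure $\lambda$. Examples are the unit cube with Lebesgue measure and $\mathbb R^d$ with a Gaussian measure. A \emph{change of variable} is a Borel bijection $g$ such that $g$ and $g^{-1}$ preserve $\lambda$-null sets. Maps and $\sigma$-fields are understood modulo null sets. The image of a measure $\nu$ is written $g\nu$. The total variation norm $\|\cdot\|$ is normalized to be the $L^1$ norm of the density, so that $\|g\nu-g\nu'\|=\|\nu-\nu'\|\le2$ for probability measures.

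Fix an injective Borel coding of $\Omega$ by binary sequences, and let $[y]_m$ be the first $m$ digits of $y$. These digits define the bins of our histograms. Entropies use natural logarithms.

The model $\mathcal M$ consists of all laws of $(X,Y)$ on $\Omega^2$ whose two marginals have densities with respect to $\lambda$. The joint law need not have a density. An \emph{index} is any function $\delta:\mathcal M\to[0,1]$. It is \emph{estimable} if there are Borel functions $T_n:(\Omega^2)^n\to[0,1]$ converging in probability to $\delta(P)$ under i.i.d.\ sampling from each $P\in\mathcal M$. Our negative results use only the consequence
\begin{equation}\label{est}
\int T_n\,dP^{\otimes n}\longrightarrow\delta(P).
\end{equation}

A law is \emph{one-to-one} if each variable is almost surely a function of the other. An index \emph{detects functions} if it equals $1$ on one-to-one laws and is less than $1$ whenever neither variable is a function of the other. This covers directed measures, and continuous analogues of mutual information normalized by the minimum, the maximum or the mean of the entropies.

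\subsection{Distal groups}

Let $Y,Y'$ have a common law $\nu\ll\lambda$. A sequence $(g_t)$ \emph{merges} them if $\phi(g_tY)-\phi(g_tY')\to0$ in probability for every bounded Borel $\phi$.

\begin{definition}\label{distal}
A group $G$ of changes of variable is distal if $Y=Y'$ almost surely whenever $Y,Y'$ have a common law $\nu\ll\lambda$ and are merged by a sequence $g_t\in G$ with $\|g_t\nu-\nu\|\to0$.
\end{definition}

If $\|g_t\nu-\nu\|\to0$, or if every $g_t$ preserves $\lambda$, the measures $g_t\nu$ are uniformly absolutely continuous with respect to $\lambda$. Functions of finitely many digits approximate any $\phi$ in $\lambda$-measure. In these two cases merging therefore follows from
\begin{equation}\label{digits}
\Pr\bigl([g_tY]_m\ne[g_tY']_m\bigr)\to0\qquad\text{for every }m.
\end{equation}

\subsection{Random scrambling}

Let $\beta$ be fair coin tossing measure on $\mathbb B=\{0,1\}^{\mathbb N}$, and write $u^m$ for the first $m$ digits of $u\in\mathbb B$. Take independent fair bits $e_w$ indexed by finite words $w$. The \emph{scramble beyond level} $\ell$ (Owen 1995) keeps the first $\ell$ digits and sets $(\sigma u)_{k+1}=u_{k+1}+e_{u^k}\pmod 2$ for $k\ge\ell$. Each realization $\sigma$ is a $\beta$-preserving bijection. Different prefixes use different bits, which gives the following property.
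\begin{itemize}
\item[(S)] If $n$ points have distinct prefixes of length $m\ge\ell$, the digits of their images beyond the $m$th are independent fair bits. They are independent of the first $m$ digits of the images, which depend on the points only through their prefixes.
\end{itemize}
In particular, the images of any $n$ distinct points have a joint density with respect to $\beta^{\otimes n}$.

\section{Proposed index: properties, limits and implementation}
\label{proposed}

\subsection{The index and its properties}

We first average the numerator and denominator of Kv{\aa}lseth's ratio over resolutions:
\[
\kappa(Y|X)=\frac{\sum_{m\ge1}2^{-m}I([Y]_m;X)}{\sum_{m\ge1}2^{-m}H([Y]_m)}.
\]
Let $(\nu_l,a_l)_{l\ge1}$ list all pairs in which $\nu_l$ belongs to a fixed countable norm dense set of laws $\ll\lambda$ and $a_l\in\{1/2,1/3,\dots\}$. Put $w_l(\nu)=(1-\|\nu-\nu_l\|/a_l)_+$. With $\nu$ the law of $Y$, define
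\begin{equation}\label{index}
U_G(Y|X)=\frac{\sum_l2^{-l}\sup_{g\in G}w_l(g\nu)\,\kappa(gY|X)}{\sum_l2^{-l}\sup_{g\in G}w_l(g\nu)},
\end{equation}
and let $K_G(X,Y)=\max\{U_G(Y|X),U_G(X|Y)\}$. The weights restrict each supremum to codings in which the response has nearly a prescribed law. If $G$ preserves $\lambda$, we also use the simpler version with $w_l\equiv1$, namely $U^0_G(Y|X)=\sup_g\kappa(gY|X)$, and its symmetrization $K_G^0$.

\begin{lemma}\label{properties}
For every group $G$ the following hold.
\begin{enumerate}
\item $U_G(gY|fX)=U_G(Y|X)$ for $g\in G$ and every change of variable $f$. If $Y$ and $X'$ are independent given $X$, then $U_G(Y|X')\le U_G(Y|X)$.
\item $U_G(Y|X)=0$ if and only if $X$ and $Y$ are independent.
\item $U_G(Y|X)=1$ if $Y$ is a function of $X$.
\item If $G$ is distal and $U_G(Y|X)=1$, then $Y$ is a function of $X$.
\end{enumerate}
The first three statements also hold for $U_G^0$.
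\end{lemma}

\begin{proof}
The first statement follows from the group property and the data processing inequality. The next two hold for $\kappa$. They pass to $U_G$ because $g$ is a bijection and $w_l(\nu)>0$ for some $l$.

Suppose $U_G=1$. For every $l$ with $w_l(\nu)>0$, the two suprema in \eqref{index} are equal and positive. Hence there are $g$ with $w_l(g\nu)>0$ and $\kappa(gY|X)$ arbitrarily near $1$. Taking $a_l$ small gives $g_t$ with $\|g_t\nu-\nu\|\to0$ and $\kappa(g_tY|X)\to1$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$. Since $1-p\le-\log p$,
\begin{equation}\label{collision}
\Pr\bigl([g_tY]_m\ne[g_tY']_m\bigr)\le H\bigl([g_tY]_m\mid X\bigr)\to0.
\end{equation}
By \eqref{digits} and distality, $Y=Y'$. Thus the conditional law of $Y$ is a point mass.
\end{proof}

\subsection{Consistency of the histogram estimate}

The map $g\mapsto(([g\,\cdot\,]_m)_m,(g\nu_l)_l)$ takes values in a separable metrizable space, with convergence in $\lambda$-measure in the first coordinates and in norm in the others. Choose $h_1,h_2,\dots\in G$ whose images are dense in the image of $G$. Both $w_l(g\nu)$ and, by Fano's inequality, $\kappa(gY|X)$ are continuous for this convergence. So the suprema in \eqref{index} may be taken over the $h_j$.

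For $n\ge4$ put
\[
k_n=\lfloor\tfrac12\log_2n\rfloor,\qquad m_n=\lfloor\log_2\log_2n\rfloor,\qquad J_n=\lceil\log_2n\rceil .
\]
For $j\le J_n$, form the contingency table of $([X_i]_{k_n},[h_jY_i]_{m_n})$, $i\le n$. As in MIDI, one axis has polynomially many bins and the other has logarithmically many. Let $\hat\kappa_j$ be the plug-in value of $\kappa$, with both sums stopped at $m_n$. Let $\hat\nu$ give each bin of level $k_n$ its empirical $Y$-frequency, spread proportionally to $\lambda$. Set
\[
\hat U_n=\frac{\sum_{l\le J_n}2^{-l}\max_{j\le J_n}w_l(h_j\hat\nu)\hat\kappa_j}{\sum_{l\le J_n}2^{-l}\max_{j\le J_n}w_l(h_j\hat\nu)},
\]
with $0/0=0$ throughout.

\begin{lemma}\label{consistency}
For every law in $\mathcal M$, $\hat U_n\to U_G(Y|X)$ almost surely. If $G$ preserves $\lambda$, then $\max_{j\le J_n}\hat\kappa_j\to U_G^0(Y|X)$ almost surely.
\end{lemma}

\begin{proof}
Each table has at most $\sqrt n\log_2n$ cells, so the expected $L^1$ error of its frequencies is at most $n^{-1/4}\sqrt{\log_2n}$. By the bounded differences inequality, the error exceeds its mean by $s$ with probability at most $e^{-ns^2/2}$. Almost surely, for large $n$, all the errors are therefore at most $n^{-1/5}$, including that of the frequencies used for $\hat\nu$.

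Martingale convergence now gives $\|\hat\nu-\nu\|\to0$. For fixed $l$ it follows that $w_l(h_j\hat\nu)-w_l(h_j\nu)\to0$ uniformly in $j$. By Theorem \ref{entropy}, the numerator and denominator of $\hat\kappa_j$ differ by $o(1)$ from those of $\kappa(h_jY|[X]_{k_n})$, uniformly in $j\le J_n$.

Choose a level $m$ at which all bins have $\nu_l$-mass at most $1/4$. If $w_l(h_j\nu)>0$, they have $h_j\nu$-mass at most $1/2$, so the denominator of $\kappa$ is at least $2^{-m}\log2$. Consequently
\[
\max_{j\le J_n}w_l(h_j\hat\nu)\hat\kappa_j=\max_{j\le J_n}w_l(h_j\nu)\,\kappa(h_jY|[X]_{k_n})+o(1).
\]
Since $I([h_jY]_m;[X]_k)$ increases to $I([h_jY]_m;X)$ as $k\to\infty$, the last maximum increases to the supremum in \eqref{index}. The denominator of $\hat U_n$ is treated in the same way, and dominated convergence handles the sums over $l$.

If $G$ preserves $\lambda$, uniform absolute continuity gives one level at which all bins have $h_j\nu$-mass at most $1/2$ for all $j$. The argument then applies with $w_l\equiv1$.
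\end{proof}

\subsection{Necessity of distality for an arbitrary group}

In this subsection we identify the predictor space with $(\mathbb B,\beta)$, using Theorem \ref{rokhlin}. Fix $\nu\ll\lambda$. Let $\mathcal S$ be the set of laws $P$ for which $X\sim\beta$ and the law $\nu_P$ of $Y$ lies in the norm closure of $\{g\nu:g\in G\}$. Write $P_m$ for the law of $(X^m,[Y]_m)$, and use the metric
\[
\|\nu_P-\nu_{P'}\|+\sum_m2^{-m}\|P_m-P_m'\|.
\]
This space is complete. Along a Cauchy sequence the marginals converge in norm, and the limits of the $P_m$ are consistent and define a joint law with the limiting marginal.

\begin{lemma}\label{point}
If $\delta$ is estimable and invariant under $\beta$-preserving bijections of $X$, its restriction to $\mathcal S$ has a point of continuity.
\end{lemma}

\begin{proof}
Let $\sigma$ be a scramble beyond level $0$, independent of the sample, and put $F_n(P)=\E\,T_n((\sigma X_i,Y_i)_{i\le n})$. By \eqref{est}, invariance and dominated convergence, $F_n(P)\to\delta(P)$. By Theorem \ref{baire} it suffices to show that $F_n$ is continuous.

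The prefixes $X_i^m$ are distinct except with probability at most $n^22^{-m}$. By (S), $F_n(P)$ is thus within $n^22^{-m}$ of $\int R_m\,dP^{\otimes n}$, for a Borel function $R_m\in[0,1]$ of the $x_i^m$ and $y_i$ that does not depend on $P$.

Fix $P$. For each of the finitely many prefix vectors, approximate $R_m$ in $L^1(\nu_P^{\otimes n})$ by a $[0,1]$-valued function of finitely many digits of the $y_i$. The error remains small under $P'^{\otimes n}$ when $\|\nu_{P'}-\nu_P\|$ is small. The integral of the approximation is continuous in $P'$. Hence $\int R_m\,dP^{\otimes n}$ is continuous, and so is its uniform limit $F_n$.
\end{proof}

\begin{lemma}\label{dense}
Let $X\sim\beta$, $Y\sim\nu$, and let $g_t\in G$ satisfy $\|g_t\nu-\nu\|\to0$. Suppose that for every finite valued Borel $\phi$, the variable $\phi(g_tY)$ agrees with some function of $X$ with probability tending to $1$. Then the laws of $(fX,gY)$, with $f$ a $\beta$-preserving bijection and $g\in G$, are dense in $\mathcal S$.
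\end{lemma}

\begin{proof}
Fix $P\in\mathcal S$, $m$ and $\eta>0$. Choose $g$ with $\|g\nu-\nu_P\|<\eta$. For large $t$ we have $\|gg_t\nu-\nu_P\|<\eta$, and some $b(X)$ differs from $[gg_tY]_m$ with probability less than $\eta$.

Since $\beta$ is atomless, we can alter $b$ on a set of measure less than $2\eta$ so that its law is the second marginal of $P_m$. Subdividing its level sets gives $a(X)$ with $(a(X),b(X))\sim P_m$. The variable $a(X)$ is uniform on $\{0,1\}^m$, so there is a $\beta$-preserving bijection with $(fx)^m=a(x)$. The law of $(fX,gg_tY)$ is within $7\eta+2^{1-m}$ of $P$.
\end{proof}

These lemmas give the first characterization.

\begin{theorem}\label{general}
For any group $G$ of changes of variable the following are equivalent.
\begin{itemize}
\item[(a)] Some estimable index equals $1$ exactly when $Y$ is a function of $X$, and satisfies $\delta(fX,gY)=\delta(X,Y)$ for all changes of variable $f$ and all $g\in G$.
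\item[(b)] $G$ is distal.
\end{itemize}
In that case $U_G$ is such an index. Moreover $K_G$ is symmetric, is $G$-invariant in each variable, is $0$ exactly under independence, is $1$ exactly when one variable is a function of the other, and has a strongly consistent estimate.
\end{theorem}

\begin{proof}
If (b) holds, apply Lemmas \ref{properties} and \ref{consistency}.

Suppose (a) holds and (b) fails, with witnesses $Y,Y',\nu,(g_t)$. Exchanging $Y$ and $Y'$ with probability $1/2$, we may assume the pair is exchangeable. Let $X$ be the unordered pair $\{Y,Y'\}$. Its law is atomless, so it can be recoded to have law $\beta$. Given $X$, the variable $Y$ is either member with equal probability, so $Y$ is not a function of $X$. Replacing $Y$ by the member with the smaller code shows that Lemma \ref{dense} applies.

Lemma \ref{dense} also applies to a one-to-one law with marginals $\beta$ and $\nu$, with $g_t$ the identity. Hence $\delta$ equals $1$ on one dense subset of $\mathcal S$ and equals a constant less than $1$ on another. This contradicts Lemma \ref{point}.
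\end{proof}

\subsection{Measure preserving groups and the distal factor}

The preceding proof relies on arbitrary recodings of the predictor. We now remove that assumption. For the rest of Section \ref{proposed}, $G$ preserves $\lambda$. It need not be countable or ergodic.

Let $\F$ be a $G$-invariant $\sigma$-field, generated by a Borel map $z:\Omega\to[0,1]$ with law $\zeta$. Let $\lambda_z$ be the conditional measures, and put $\rho_\F=\int\lambda_z\otimes\lambda_z\,d\zeta$. Conditional expectation on $\F$ commutes with $G$, so the action $g(x,y)=(gx,gy)$ preserves $\rho_\F$. Let $\F^+$ be generated by all functions
\[
(\Theta*\phi)(x)=\int\Theta(x,y)\phi(y)\,\lambda_{z(x)}(dy),
\]
where $\phi$ is bounded and $\Theta\in L^\infty(\rho_\F)$ is $G$-invariant. It contains $\F$, as $\Theta=1$ shows. It is invariant because $(\Theta*\phi)\circ g=\Theta*(\phi\circ g)$.

Start from the trivial $\sigma$-field, iterate this operation, and take joins at limit ordinals. The process stops at a $\sigma$-field $\D$ with $\D^+=\D$. This is the \emph{maximal distal factor} of Furstenberg (1977, 1981) and Zimmer (1976); see Jamneshan (2023) for arbitrary groups. The action is distal in their sense if $\D$ is the whole Borel $\sigma$-field. It is \emph{weakly mixing} if its action on $(\Omega^2,\lambda\otimes\lambda)$ is ergodic, and then $\D$ is trivial.

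The next two lemmas are forms of the classical dichotomy of this theory. For a single ergodic map, the first is closely related to the distal models of Lindenstrauss (1999). We give direct proofs.

\begin{lemma}\label{visible}
Let $Y,Y'$ have a common law $\nu\ll\lambda$ and be merged by a sequence in $G$. Then $1_A(Y)=1_A(Y')$ almost surely for every $A\in\D$.
\end{lemma}

\begin{proof}
The sets with this property form a $\sigma$-field. It suffices to show that if it contains an invariant $\F$, it contains $\F^+$. So assume $z(Y)=z(Y')$. Given $(Y,Y')$, draw $W$ from $\lambda_{z(Y)}$. Both $(Y,W)$ and $(Y',W)$ have densities with respect to $\rho_\F$. Since $G$ preserves $\rho_\F$, the laws of their images under $G$ are uniformly absolutely continuous.

Let $\Theta$ be bounded and invariant, and approximate it in $\rho_\F$-measure by finite sums of products of bounded functions. Merging gives
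\[
\Theta(g_tY,g_tW)-\Theta(g_tY',g_tW)\to0\quad\text{in probability}.
\]
By invariance the left side equals $\Theta(Y,W)-\Theta(Y',W)$, which must vanish. Multiplying by $\phi(W)$ and conditioning on $(Y,Y')$ yields $(\Theta*\phi)(Y)=(\Theta*\phi)(Y')$.
\end{proof}

\begin{lemma}\label{mixing}
For every invariant $\F$ there is a sequence $g_t\in G$ such that
\[
\bigl\|\E_\lambda[\phi\cdot(\psi\circ g_t)\mid\F]\bigr\|_1\to0
\]
for all bounded $\phi,\psi$ with $\E_\lambda[\psi|\F^+]=0$.
\end{lemma}

\begin{proof}
Take finitely many such real functions $\phi_a,\psi_b$. Put $\Phi=\sum_a\phi_a\otimes\phi_a$ and $\Psi=\sum_b\psi_b\otimes\psi_b$ in $L^2(\rho_\F)$. For bounded invariant $\Theta$,
\[
\langle\Theta,\Psi\rangle=\sum_b\int\psi_b\,(\Theta*\psi_b)\,d\lambda=0.
\]
By truncation, $\Psi$ is orthogonal to all invariant vectors. By Theorem \ref{ergodic}, $0$ lies in the closed convex hull of its orbit. The nonnegative numbers
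\[
\langle\Phi,\Psi\circ g\rangle=\sum_{a,b}\bigl\|\E_\lambda[\phi_a\cdot(\psi_b\circ g)\mid\F]\bigr\|_2^2
\]
therefore have infimum $0$. Apply this to increasing finite parts of countable $L^2$-dense families. The bound $\|\E_\lambda[\phi\cdot(\psi\circ g)|\F]\|_1\le\|\phi\|_2\|\psi\|_2$ extends the conclusion to all $\phi,\psi$.
\end{proof}

\subsection{Applying the same transformation to both variables}
\label{simultaneous}

An index is \emph{simultaneously invariant} if $\delta(gX,gY)=\delta(X,Y)$ for all $g\in G$. Let $\delta$ be simultaneously invariant, satisfy \eqref{est}, and equal $1$ on one-to-one laws. We shall find a random law at which the mean of $\delta$ is continuous and equal to $1$. We then place better and better copies of it inside one law, at random positions along a mixing sequence. The copies force the value $1$ without making either variable predictable.

Write $\bar\psi=\E_\lambda[\psi|\D]$. Fix the sequence of Lemma \ref{mixing} for $\F=\D$. For all bounded $\phi,\psi$,
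\begin{equation}\label{mix}
\bigl\|\E_\lambda[\phi\cdot((\psi-\bar\psi)\circ g_t)\mid\D]\bigr\|_1\to0.
\end{equation}

\subsubsection{Reduction to a product space}

Take $\Theta(x,y)=1\{x=y\}$ and put $\alpha(x)=\lambda_{z(x)}\{x\}$. Then $\Theta*\phi=\alpha\phi$ is $\D$-measurable for every bounded $\phi$. Hence $B=\{\alpha=0\}$ is an invariant set in $\D$. On $B$ the conditional measures are atomless, and off $B$ we have $\psi=\bar\psi$ for every $\psi$.

Suppose $\lambda(B)>0$. For a law $Q$ on $B^2$, evaluate $\delta$ at the mixture which follows $Q$ with probability $\lambda(B)$ and otherwise has $X=Y\sim\lambda(\cdot|B^c)$. The resulting function of $Q$ is simultaneously invariant and equals $1$ on one-to-one laws. It satisfies \eqref{est}, because a sample from the mixture can be simulated from a sample from $Q$ and the simulation averaged out. Property \eqref{mix} also holds on $B$. We may therefore assume $B=\Omega$.

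By Theorem \ref{rokhlin}, we take $\Omega=[0,1]\times\mathbb B$ and $\lambda=\zeta\otimes\beta$, with $\D$ generated by the first coordinate. Write $x=(z,u)$ and $y=(z,v)$. Then $\rho=\rho_\D$ is the law $\zeta\otimes\beta\otimes\beta$ of $(z,u,v)$.

Let $\mathcal C$ be the weakly compact set of laws of $(z,u,v)$ under which $x$ and $y$ both have law $\lambda$. For bounded Borel $\phi,\psi$, the integral $\int\phi(x)\psi(y)\,dQ$ is continuous on $\mathcal C$, by approximation in $L^2(\lambda)$ with continuous functions. It follows that each $g\in G$ acts continuously on $\mathcal C$.

A \emph{table} is a law in $\mathcal C$ whose density with respect to $\rho$ has the form $q(z,u^m,v^m)$ for some $m$. We identify it with this density, which is bounded by $2^m$. Replacing all digits of $u$ and $v$ beyond the $m$th by independent fair bits turns any $Q\in\mathcal C$ into a table $Q^{(m)}$.

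\subsubsection{A complete space of priors}

For a probability measure $\Pi$ on $\mathcal C$, let $M_n(\Pi)=\int Q^{\otimes n}\,\Pi(dQ)$. Let $\mathcal R$ be the set of $\Pi$ with $M_n(\Pi)\ll\rho^{\otimes n}$ for every $n$, and put
\[
d(\Pi,\Pi')=\sum_{n\ge1}2^{-n}\|M_n(\Pi)-M_n(\Pi')\|.
\]
This distance is jointly convex and is unchanged when a fixed $g$ is applied to both arguments. We write $d(\Pi,q)$ when the second prior is the point mass at $q$.

\begin{lemma}\label{priors}
The space $(\mathcal R,d)$ is complete. Priors supported on finitely many tables are dense in it, and so are priors concentrated on one-to-one laws.
\end{lemma}

\begin{proof}
The $M_n(\Pi)$ are weakly continuous in $\Pi$, and they determine $\Pi$ by the Stone--Weierstrass theorem. Along a Cauchy sequence each $M_n$ converges in $L^1(\rho^{\otimes n})$. Any weak limit point of the sequence has these limits as its $M_n$. This proves completeness.

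Let $Q\sim\Pi\in\mathcal R$. The density of $M_n(\law Q^{(m)})$ is the conditional expectation of that of $M_n(\Pi)$ given all $z_i,u_i^m,v_i^m$. By martingale convergence, $\law Q^{(m)}\to\Pi$. By separability, $Q^{(m)}$ can be approximated in expected $L^1(\rho)$ distance by a random table with finitely many values. Since $\|q^{\otimes n}-r^{\otimes n}\|_1\le n\|q-r\|_1$, the first density claim follows.

By convexity it remains to approximate a single table $q$. Take $\ell$ at least as large as its level, and view words $a,b$ of length $\ell$ as dyadic intervals. For each $z$, cut $a$ into consecutive pieces $I_{ab}$ and $b$ into consecutive pieces $I'_{ab}$, both of length $4^{-\ell}q(z,a,b)$. Translating $I_{ab}$ onto $I'_{ab}$ defines a one-to-one law $P\in\mathcal C$ with $P^{(\ell)}=q$.

Apply independent scrambles beyond level $\ell$ to $u$ and $v$, and let $\Pi$ be the distribution of the resulting one-to-one law. In a sample from $P$ the $u_i$ are almost surely distinct, as are the $v_i$, so (S) gives $\Pi\in\mathcal R$. Except with probability $n^22^{-\ell}$, their prefixes of length $\ell$ are already distinct. On that event, scrambling replaces the later digits by independent fair bits. Hence $\|M_n(\Pi)-q^{\otimes n}\|\le2n^22^{-\ell}$, and $d(\Pi,q)\to0$ as $\ell\to\infty$.
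\end{proof}

\subsubsection{Placing one table inside another}

For $Q,Q'\in\mathcal C$, let $\Delta_\psi(Q,Q')$ be the $L^1(\lambda)$ distance between their regression functions $\E[\psi(Y)|X=\cdot\,]$, plus the same distance with $X$ and $Y$ exchanged.

\begin{lemma}\label{glue}
Let $q,r$ be tables. Then $r\circ g_t\to1$ and $q\circ g_t^{-1}\to1$ weakly in $L^2(\rho)$. There are tables $s_t=s_t(q,r)$ such that
\[
\|s_t-q\cdot(r\circ g_t)\|_1\to0,\qquad \Delta_\psi(s_t,q)\to0\quad\text{for every bounded }\psi.
\]
\end{lemma}

\begin{proof}
Write $r=\sum_b\chi_b(x)\psi_b(y)$, a finite sum with bounded factors. Since $\int r\,d\lambda_z(y)=1$, we have $r-1=\sum_b\chi_b(x)(\psi_b-\bar\psi_b)(y)$. By \eqref{mix}, for bounded $\phi,\phi'$,
\begin{equation}\label{fibre}
\int\phi(x)\phi'(y)\,(r\circ g_t-1)(x,y)\,\lambda_{z(x)}(dy)\to0\quad\text{in }L^1(\lambda).
\end{equation}
This gives the first weak limit. If $\bar\phi=0$, then $\E_\lambda[\phi\cdot(\bar\psi\circ g_t)|\D]=0$, so \eqref{mix} gives $\E_\lambda[\phi\cdot(\psi\circ g_t)|\D]\to0$ in $L^1$. Composing with $g_t^{-1}$ shows that \eqref{mix} holds for the inverse sequence too. This gives the second weak limit.

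Put $p=q\cdot(r\circ g_t)$. As $q$ is a finite sum of products, \eqref{fibre} gives
\begin{equation}\label{regress}
\int(p-q)(x,y)\psi(y)\,\lambda_{z(x)}(dy)\to0\quad\text{in }L^1(\lambda),
\end{equation}
and likewise with $x,y$ exchanged. In particular, the marginal densities $p_1,p_2$ of $p$ satisfy $\theta_t:=\|p_1-1\|_1+\|p_2-1\|_1\to0$.

We correct the marginals by a rounding step of the kind used by Altschuler et al.\ (2017). Let
\[
p'=\frac{p}{\max(1,p_1(x))\max(1,p_2(y))}.
\]
Then $\|p-p'\|_1\le\theta_t$. The marginals $p_1',p_2'$ are at most $1$ and have the same conditional mean $1-c(z)$ given $z$. Add $(1-p_1'(x))(1-p_2'(y))/c(z)$ wherever $c(z)>0$. The result belongs to $\mathcal C$, and the added mass is at most $2\theta_t$. Averaging it at a sufficiently high level gives a table $s_t$ within $3\theta_t+1/t$ of $p$. The last assertion follows from \eqref{regress}.
\end{proof}

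The table $s_t$ need not be close to $q$ in total variation. The next lemma shows that a sample cannot tell them apart if $t$ is random.

\begin{lemma}\label{hide}
Given finitely many pairs $(q,r)$ of tables, $\eta>0$ and $t_0$, there is a random integer $\tau\ge t_0$ with finitely many values such that, for all these pairs,
\[
d(\law s_\tau,q)\le\eta,\qquad d(\law(g_\tau s_\tau),r)\le\eta.
\]
\end{lemma}

\begin{proof}
Choose $N$ so that the terms with $n>N$ contribute at most $\eta/2$ to $d$. For $n\le N$, the sequences
\[
(r\circ g_t)^{\otimes n}-1,\qquad(q\circ g_t^{-1})^{\otimes n}-1
\]
are uniformly bounded and tend weakly to $0$ in $L^2(\rho^{\otimes n})$. There are finitely many of them. Given $L$, choose $t_1<\dots<t_L$ successively so that, within each sequence, distinct chosen terms have inner product at most $1/L$ in absolute value. Let $\tau$ be uniform on these indices. The average of each sequence then has $L^2$ norm $O(L^{-1/2})$.

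Multiply the first average by the bounded function $q^{\otimes n}$ and the second by $r^{\otimes n}$. The law $g_ts_t$ has density $s_t\circ g_t^{-1}$. By Lemma \ref{glue}, $s_t$ and $g_ts_t$ differ by $o(1)$ in $L^1$ from $q\cdot(r\circ g_t)$ and $(q\circ g_t^{-1})\cdot r$ respectively, and the same holds for their $n$th tensor powers. Taking $L$ and then $t_1$ large proves the lemma.
\end{proof}

We can now describe what the value $1$ can mean.

\begin{theorem}\label{sharp}
Let $G$ preserve $\lambda$. Let $\delta$ be estimable, simultaneously invariant, and equal to $1$ on one-to-one laws. For any bounded $\psi_1,\dots,\psi_k$ and $\varepsilon>0$, there is a law with both marginals $\lambda$ such that $\delta(X,Y)=1$ and
\begin{equation}\label{blind}
\E\bigl|\E[\psi_l(Y)|X]-\bar\psi_l(X)\bigr|+\E\bigl|\E[\psi_l(X)|Y]-\bar\psi_l(Y)\bigr|\le\varepsilon\qquad(l\le k).
\end{equation}
In the other direction, $U_G^0(Y|X)=1$ implies that $1_A(Y)$ is a function of $X$ for every $A\in\D$.
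\end{theorem}

\begin{proof}
The last statement follows from \eqref{collision}, \eqref{digits} and Lemma \ref{visible}, applied to a conditionally independent copy $Y'$.

For the first statement, take $X=Y$ if $\lambda(B)=0$. Otherwise use the reduction above; the part off $B$ contributes nothing to \eqref{blind}. By \eqref{est}, $\delta$ is Borel on $\mathcal C$ and
\[
\tilde\delta(\Pi):=\int\delta\,d\Pi=\lim_n\int T_n\,dM_n(\Pi).
\]
Each integral on the right is continuous on $\mathcal R$. By Lemma \ref{priors} and Theorem \ref{baire}, $\tilde\delta$ has a point of continuity $\Pi^*$. Since $\tilde\delta=1$ on a dense set, $\tilde\delta(\Pi^*)=1$. Choose independent random tables $r_1,r_2,\dots$, each with finitely many values, whose laws converge to $\Pi^*$.

Extend $\psi_1,\dots,\psi_k$ to a sequence of bounded functions dense in $L^2(\lambda)$. Put $\eta_j=\varepsilon2^{-j}$ and $Q_0=\rho$. Suppose the random table $Q_{j-1}$ has been defined and has finitely many values. Consider all pairs $(q,r)$ of possible values of $Q_{j-1}$ and $r_j$. By Lemma \ref{glue} there is $t_0$ such that $\Delta_{\psi_l}(s_t(q,r),q)\le\eta_j$ for all these pairs, all $t\ge t_0$ and all $l\le k+j$. Take $\tau_j$ from Lemma \ref{hide} with tolerance $\eta_j$, independently of all the $r_i$ and of the earlier choices. Set
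\[
Q_j=s_{\tau_j}(Q_{j-1},r_j),\qquad\gamma_j=g_{\tau_j}.
\]
For every outcome and every $l$, both regression functions of $\psi_l$ under $Q_j$ converge in $L^1(\lambda)$. Their limits are the regression functions under any weak limit point of $(Q_j)$, and they determine that point. Thus $Q_j$ converges to a random $Q\in\mathcal C$, and
\begin{equation}\label{near}
\Delta_{\psi_l}(Q,\rho)\le\sum_j\eta_j=\varepsilon\qquad(l\le k).
\end{equation}

Fix $i$. Conditioning on $(Q_{i-1},r_i)$ and using the second bound of Lemma \ref{hide} and convexity, we get
\[
d(\law(\gamma_iQ_i),\law r_i)\le\eta_i.
\]
For $j>i$, condition on $(\gamma_i,Q_{j-1},r_j)$. Use the first bound of Lemma \ref{hide}, apply the now fixed map $\gamma_i$, and average. This gives
\[
d(\law(\gamma_iQ_j),\law(\gamma_iQ_{j-1}))\le\eta_j.
\]
These priors lie in $\mathcal R$ and form a Cauchy sequence in $j$. Their limit is $\law(\gamma_iQ)$, because $\gamma_iQ_j\to\gamma_iQ$ for every outcome. So $\law(\gamma_iQ)$ belongs to $\mathcal R$ and is within $2\eta_i$ of $\law r_i$. It therefore tends to $\Pi^*$ as $i\to\infty$. By invariance,
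\[
\E\,\delta(Q)=\E\,\delta(\gamma_iQ)\longrightarrow\tilde\delta(\Pi^*)=1.
\]
Hence $\delta(Q)=1$ almost surely. Under $\rho$ both regression functions of $\psi_l$ equal $\bar\psi_l$, so \eqref{near} is \eqref{blind}.
\end{proof}

\begin{theorem}\label{equivalence}
For a group $G$ preserving $\lambda$, the following are equivalent.
\begin{itemize}
\item[(a)] Some estimable, simultaneously invariant index detects functions.
\item[(b)] $G$ is distal in the sense of Definition \ref{distal}.
\item[(c)] $G$ is distal in the sense of Furstenberg and Zimmer.
\item[(d)] $K_G^0=1$ exactly when one variable is a function of the other.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{visible} shows that (c) implies (b). Lemma \ref{properties} and the last part of Theorem \ref{sharp} show that (c) implies (d). By Lemmas \ref{properties} and \ref{consistency}, each of (b) and (d) implies (a).

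If (c) fails, there is a bounded $\psi\ne0$ with $\bar\psi=0$. Given an index as in (a), apply Theorem \ref{sharp} with $\varepsilon<\|\psi\|_1$. If either variable were a function of the other, one term in \eqref{blind} would equal $\|\psi\|_1$. So neither is, although $\delta=1$. This contradicts (a).
\end{proof}

\subsection{Invariance of the estimate itself}

An estimate $(T_n)$ is \emph{invariant} if, for each $g\in G$ and each law in $\mathcal M$, its value is almost surely unchanged when every $(X_i,Y_i)$ is replaced by $(gX_i,gY_i)$. The action is \emph{compact} if every orbit in $L^2(\lambda)$ is totally bounded.

\begin{theorem}\label{compact}
Let $G$ preserve $\lambda$. Some index that detects functions has an invariant consistent estimate if and only if the action is compact.
\end{theorem}

\begin{proof}
Suppose the action is compact, and let $\bar G$ be the compact group of Theorem \ref{mackey}. Let $K$ be the index $K^0$ of the trivial group and $\hat K_n$ its estimate. With Haar measure on $\bar G$, put
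\[
T_n=\iint\hat K_n\bigl((hX_i,h'Y_i)_{i\le n}\bigr)\,dh\,dh'.
\]
Fubini's theorem and invariance of Haar measure show that $T_n$ is invariant, even in each variable separately. By Lemma \ref{consistency} and dominated convergence, it tends almost surely to $\iint K(hX,h'Y)\,dh\,dh'$. This limit is $0$ exactly under independence and $1$ exactly when one variable is a function of the other.

Suppose the action is not compact. Let $\F$ be trivial and $\F_1=\F^+$. Each operator $\phi\mapsto\Theta*\phi$ is then Hilbert--Schmidt and commutes with $G$, so $\Theta*\phi$ has a totally bounded orbit. Bounded functions with this property form an algebra, and the property passes to $L^2$ limits. It thus holds throughout $L^2(\F_1)$. Hence there is a bounded $\psi\neq0$ with $\E_\lambda[\psi|\F_1]=0$.

Let $T_n$ be invariant, and take $(g_t)$ from Lemma \ref{mixing} for trivial $\F$. Let $\Phi$ be a tensor product of $2n$ bounded functions, one of which has zero conditional mean given $\F_1$. Then $\Phi\circ g_t\to0$ weakly in $L^2(\lambda^{\otimes2n})$, so $\langle T_n,\Phi\rangle=\langle T_n,\Phi\circ g_t\rangle$ must be $0$. Thus $T_n$ is $\lambda^{\otimes2n}$-almost everywhere a function of the $z(x_i),z(y_i)$, where $z$ now generates $\F_1$.

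Identify $(\Omega,\lambda)$ with $(\mathbb B,\beta)$, and let $\sigma$ be a scramble beyond level $0$. Let $P_\sigma$ be the law of $(X,\sigma X)$ with $X\sim\lambda$. Let $\tilde P_\sigma$ be obtained by redrawing the two variables independently from $\lambda_{z(X)}$ and $\lambda_{z(\sigma X)}$. Averaged over $\sigma$, a sample from $P_\sigma$ has a density with respect to $\lambda^{\otimes2n}$, by (S). So does the redrawn sample, since redrawing preserves $\lambda$. The two samples have the same $z$-values, so $T_n$ has the same expectation for both.

If $T_n$ is consistent for an index $\delta$ that detects functions, we obtain $\E\,\delta(\tilde P_\sigma)=\E\,\delta(P_\sigma)=1$. But both regression functions of $\psi$ vanish under $\tilde P_\sigma$, so neither variable is a function of the other. This is a contradiction.
\end{proof}

\subsection{Algorithm}

For a measure preserving group, the estimate of $K_G^0$ is computed as follows.
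\begin{enumerate}
\item Assign each $X_i$ to its bin $[X_i]_{k_n}$.
\item For each $j\le J_n$, count the pairs $([X_i]_{k_n},[h_jY_i]_{m_n})$.
\item Merge neighbouring columns repeatedly to obtain the tables at all levels $m\le m_n$.
\item From each table compute the mutual information $\hat I_{j,m}$ and the column entropy $\hat H_{j,m}$.
\item Take the maximum over $j$ of $\sum_m2^{-m}\hat I_{j,m}\big/\sum_m2^{-m}\hat H_{j,m}$.
\item Exchange the variables, repeat, and report the larger value.
\end{enumerate}
The cost is $O(n\log n)$ if evaluating a map $h_j$ or a bin label counts as one operation.

\section{Results}
\label{results}

The groups considered in this section are collected in Table \ref{summary}.

\subsection{Affine and triangular maps}

Let $\Omega=\mathbb R^d$ with Gaussian $\lambda$. Suppose that $\|g_t\nu-\nu\|\to0$ always forces a subsequence of $(g_t)$ to converge in $\nu$-probability to an injective map $h$. Merged variables then satisfy $hY=hY'$, so the group is distal.

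By Theorem \ref{types}(i) this holds for the affine group. It also holds for the infinite dimensional group of increasing triangular diffeomorphisms. Indeed, in the notation of Theorem \ref{types}(ii), $g_t\circ R_\nu=R_{g_t\nu}\to R_\nu$ in $\lambda$-probability, so $g_t$ tends to the identity in $\nu$-probability.

\subsection{Rearranging the ranks of real variables}

Let $\Omega=[0,1)$ with Lebesgue measure. Exchanges of two intervals are rotations of the circle. They act compactly, so an invariant estimate exists.

Now cut $[0,1)$ into three intervals and reverse their order. For almost every choice of lengths this map $g$ is weakly mixing (Theorem \ref{avila}), so $\D$ is trivial. Let $\delta$ be estimable, equal to $1$ on one-to-one laws, and satisfy $\delta(gX,gY)=\delta(X,Y)$ for this one map. Apply Theorem \ref{sharp} to the indicators of the intervals $[0,l/k]$. We obtain a copula with $\delta=1$ whose Chatterjee measure satisfies
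\[
6\int_0^1\operatorname{Var}\bigl(\Pr(Y\le s\mid X)\bigr)\,ds\le6(\varepsilon+2/k),
\]
and likewise with $X,Y$ exchanged. Thus $\delta$ reports perfect dependence for laws whose Chatterjee measure is arbitrarily small in both directions. In particular, no estimable index with R\'enyi's full invariance detects functions.

\subsection{Angular data and signals}

On the two dimensional torus, consider the shear $(a,b)\mapsto(a,a+b)$. Variables merged by its powers have the same first coordinate. The difference of their second coordinates is then unchanged by the shear, so it is zero. The group is therefore distal. It is not compact, because the functions $e^{2\pi i(b+ta)}$ are orthonormal. An invariant index exists here, but no consistent estimate of it is invariant.

The same is true of the transposed shear. The product of the two shears is the map $(a,b)\mapsto(2a+b,a+b)$, which is mixing. So two invariances that are separately attainable may be jointly unattainable, and there is no largest admissible group.

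Finally, let each observation be a pair of two-sided infinite signals, with $\lambda$ the law of white noise. The time shift is mixing. Hence no estimable index that detects functions can be independent of the choice of a common time origin.

\section{Conclusion and Future work}
\label{conclusion}

For variables with marginal densities, an estimable measure of functional dependence that ignores the coding of the predictor can be $G$-invariant in the response exactly when $G$ is distal. Whenever any such measure exists, normalized mutual information and histograms suffice to construct one. For measure preserving groups there are three cases. A compact action admits an invariant estimate. A distal action that is not compact admits an invariant index but no invariant consistent estimate. Every other action admits neither, even when the same map is applied to both variables.

Two questions are left open. Necessity of distality under simultaneous invariance alone has been proved only for groups that preserve a probability measure equivalent to $\lambda$. Also, no rate of convergence has been given, and it would be useful to know how the attainable rates depend on the tower of factors leading to $\D$.

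\section{Table}

\begin{table}[ht]
\centering
\caption{Existence of an invariant estimable index that detects functions, and of an invariant consistent estimate}
\label{summary}
\begin{tabular}{|l|l|c|c|}
\hline
Changes of variable & Type & Index & Estimate\\
\hline
Affine maps & distal & yes & not treated\\
Increasing triangular maps & distal & yes & not treated\\
Exchanges of two intervals & compact & yes & yes\\
One shear of the torus & distal, not compact & yes & no\\
Both shears of the torus & weakly mixing & no & no\\
A typical exchange of three intervals & weakly mixing & no & no\\
Time shift of white noise & weakly mixing & no & no\\
\hline
\end{tabular}
\end{table}

\section*{References}
\begin{description}\small
\item Alaoglu L, Birkhoff G (1940) General ergodic theorems. Ann Math 41:293--309
\item Altschuler J, Weed J, Rigollet P (2017) Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. Advances in Neural Information Processing Systems 30
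\item Ansari J, Fuchs S (2022) A direct extension of Azadkia \& Chatterjee's rank correlation to multi-response vectors. arXiv:2212.01621
\item Avila A, Forni G (2007) Weak mixing for interval exchange transformations and translation flows. Ann Math 165:637--664
\item Billingsley P (1966) Convergence of types in $k$-space. Z Wahrsch Verw Gebiete 5:175--179
\item Bogachev VI, Kolesnikov AV, Medvedev KV (2005) Triangular transformations of measures. Sb Math 196:309--335
\item B\"ucher A, Dette H (2024) On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418
\item Chatterjee S (2021) A new coefficient of correlation. J Amer Statist Assoc 116:2009--2022
\item Chatterjee S (2024) A survey of some recent developments in measures of association. In: Probability and Stochastic Processes, Springer, 109--128
\item Csisz\'ar I, K\"orner J (1981) Information Theory. Academic Press
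\item Deb N, Ghosal P, Sen B (2020) Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768
\item Dembo A, Peres Y (1994) A topological criterion for hypothesis testing. Ann Statist 22:106--117
\item Dette H, Siburg KF, Stoimenov PA (2013) A copula-based non-parametric measure of regression dependence. Scand J Stat 40:21--41
\item Furstenberg H (1977) Ergodic behavior of diagonal measures and a theorem of Szemer\'edi on arithmetic progressions. J Analyse Math 31:204--256
\item Furstenberg H (1981) Recurrence in Ergodic Theory and Combinatorial Number Theory. Princeton University Press
\item Jain N, Murthy CA (2014) A new estimate of mutual information based measure of dependence between two variables: properties and fast implementation. arXiv:1411.2883
\item Jamneshan A (2023) An uncountable Furstenberg--Zimmer structure theory. Ergodic Theory Dynam Systems 43:2404--2436
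\item Kechris AS (1995) Classical Descriptive Set Theory. Springer
\item Kimeldorf G, Sampson AR (1978) Monotone dependence. Ann Statist 6:895--903
\item Kinney JB, Atwal GS (2014) Equitability, mutual information, and the maximal information coefficient. Proc Natl Acad Sci USA 111:3354--3359
\item Kong Y (2026) Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225
\item Kv{\aa}lseth TO (1987) Entropy and correlation: some comments. IEEE Trans Syst Man Cybern 17:517--519
\item Le Cam L, Schwartz L (1960) A necessary and sufficient condition for the existence of consistent estimates. Ann Math Statist 31:140--150
\item Lindenstrauss E (1999) Measurable distal and topological distal systems. Ergodic Theory Dynam Systems 19:1063--1076
\item Mackey GW (1962) Point realizations of transformation groups. Illinois J Math 6:327--335
\item Mikusi\'nski P, Sherwood H, Taylor MD (1992) Shuffles of Min. Stochastica 13:61--74
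\item M\'ori TF, Sz\'ekely GJ (2019) Four simple axioms of dependence measures. Metrika 82:1--16
\item Nagel D, Diez G, Stock G (2024) Accurate estimation of the normalized mutual information of multidimensional data. arXiv:2405.04980
\item Ornstein D, Weiss B (2007) Entropy is the only finitely observable invariant. J Mod Dyn 1:93--105
\item Owen AB (1995) Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, 299--317
\item R\'enyi A (1959) On measures of dependence. Acta Math Acad Sci Hungar 10:441--451
\item Rokhlin VA (1949) On the fundamental ideas of measure theory. Mat Sb 25:107--150
\item Ruankong P, Santiwipanont T, Sumetkijakan S (2013) Shuffles of copulas and a new measure of dependence. J Math Anal Appl 398:392--402
\item Zimmer RJ (1976) Ergodic actions with generalized discrete spectrum. Illinois J Math 20:555--588
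\end{description}

\appendix
\section{Theorems of other authors}

\subsection{Results used in the proofs}

\begin{known}[Csisz\'ar and K\"orner 1981]\label{entropy}
If two probability vectors on $N$ points are at $L^1$ distance $\theta\le1/2$, their entropies differ by at most $\theta\log(N/\theta)$.
\end{known}

\begin{known}[Rokhlin 1949]\label{rokhlin}
Every atomless standard probability space is isomorphic modulo null sets to $(\mathbb B,\beta)$. If $z:\Omega\to[0,1]$ has law $\zeta$ and almost all conditional measures $\lambda_z$ are atomless, there is an isomorphism onto $([0,1]\times\mathbb B,\zeta\otimes\beta)$ whose first coordinate is $z$.
\end{known}

\begin{known}[Baire; see Kechris 1995]\label{baire}
A pointwise limit of a sequence of continuous real functions on a nonempty complete metric space has a point of continuity.
\end{known}

\begin{known}[Alaoglu and Birkhoff 1940]\label{ergodic}
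For a group of linear isometries of a Hilbert space, the closed convex hull of the orbit of a vector contains its orthogonal projection onto the invariant vectors.
\end{known}

\begin{known}[See Mackey 1962 for the point realization]\label{mackey}
If a measure preserving action on a standard probability space is compact, its closure $\bar G$ in the strong operator topology is a compact metrizable group of measure preserving transformations. Its elements have versions for which $(h,y)\mapsto hy$ is Borel.
\end{known}

\subsection{Results used only in the examples}

\begin{known}\label{types}
(i) (Billingsley 1966) If $\nu$ is not concentrated on a hyperplane and affine maps $g_t$ satisfy $g_t\nu\to\nu$ weakly, a subsequence converges to an invertible affine map.

(ii) (Bogachev et al.\ 2005) Let $\lambda$ be standard Gaussian measure on $\mathbb R^d$. For each absolutely continuous law $\nu$ there is an almost everywhere unique map $R_\nu$ carrying $\lambda$ to $\nu$ whose $i$th coordinate depends only on $y_1,\dots,y_i$ and increases in $y_i$. If $\|\nu_t-\nu\|\to0$, then $R_{\nu_t}\to R_\nu$ in $\lambda$-probability.
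\end{known}

\begin{known}[Avila and Forni 2007]\label{avila}
For an irreducible permutation that is not a rotation, the corresponding interval exchange is weakly mixing for almost every vector of lengths.
\end{known}

\end{document}
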